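\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\s}[1]{\mathbf{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Penalization without Normality:\\ A Dichotomy for Discrete-Time Control on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kipka and Gupta showed that constraints in discrete-time geometric control can be penalized exactly near strictly normal controls. We study what remains without normality for the system $g_i=g_{i-1}u_{i-1}$ on a connected Lie group, with a fixed compact subanalytic control set and a prescribed endpoint. For each horizon $n$, some power $P^{1/\ell}$ of the endpoint error $P$ is an exact penalty. We prove that $\ell$ can be chosen independently of $n$, for every such control set, if and only if the group is abelian. On every nonabelian group, including $SO(3)$, a single control set can force $\ell$ to exceed any prescribed sequence for all large $n$. This set is a finite disjoint union of points and compact $C^1$ submanifolds with boundary. The same dichotomy holds for H\"older calmness of the value function. On the Engel group, two polynomial arcs already force exponential growth.
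\end{abstract}

\section{Introduction}

Exact penalization is a standard route to necessary conditions and sensitivity estimates in optimal control. It rests on an error bound, which estimates the distance to the feasible controls by the violation $P$ of the constraints. For discrete-time systems on manifolds, Kipka and Gupta \cite[Corollary 4.13]{KG} proved such a bound, linear in $P$, under a constraint qualification called \emph{strict normality}. From it they derived calmness of the value function and a maximum principle for constrained problems.

For subanalytic data there is a well-known substitute for a constraint qualification. By the \L ojasiewicz inequality, an error bound always holds on compact sets with $P^{1/\ell}$ in place of $P$, for some $\ell$ (see, for example, \cite{LP,Warga}). One may therefore hope to remove strict normality at the price of one exponent, determined by the system. The difficulty is that the number of variables grows with the horizon. General bounds for $\ell$ are exponential in the number of variables even for polynomials \cite{BM,KS}, and this is unavoidable \cite{Kollar}. They do not, however, use the fact that a control system repeats the same step.

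We settle this question for the multiplication dynamics of \cite[Section 3.2]{KG},
\begin{equation}\label{eq:system}
g_0=e,\qquad g_i=g_{i-1}u_{i-1},\qquad u_{i-1}\in\U\subset G\qquad(1\le i\le n),
\end{equation}
on a connected Lie group $G$, with $\U$ compact and subanalytic and with the constraint $g_n=y$. If $G$ is abelian, one exponent serves all horizons. If $G$ is not abelian, no function of the horizon bounds the growth of the exponent.

\subsection{Organization and Contributions}

Section \ref{sec:abelian} treats abelian groups (Theorem \ref{thm:abelian}). The main step shows that a sum of $n$ points of a compact subanalytic set can be rewritten with a bounded number of distinct terms. This is in the spirit of the degree principle of Timofte \cite{Timofte} and its multisymmetric form in \cite{GRW}; we need it for arbitrary subanalytic families of sets. For a scalar separable sum, the stability of the gradient exponent is known \cite{LiPong}. Here there are several coupled equations.

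Section \ref{sec:nonabelian} contains the lower bound (Theorem \ref{thm:nonabelian}). Given a nonabelian $G$ and a sequence $(\omega_n)$, we construct one control set which forces $\ell\ge\omega_n$ for all large $n$. The examples satisfy every hypothesis of \cite[Corollary 4.13]{KG} except strict normality.

The closest earlier results that we know concern Arnold's problem on local intersection multiplicities. Their finite values are bounded under finitely generated commutative groups of germs, and can be unbounded under noncommutative ones \cite{Binyamini,SY}. Gignac \cite{Gignac} showed that under a noninvertible germ they can exceed any given sequence infinitely often. High tangency does not by itself give a lower bound for $\ell$, since other feasible controls may lie nearby. We must exclude these with only $\dim G$ equations, in a group that we are not free to choose. The idea of creating a curve of degenerate solutions and then breaking it comes from work on the growth of periodic orbits; see, for example, \cite{Asaoka}.

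Section \ref{sec:applications} draws the consequences for penalization and sensitivity, and gives a polynomial example with exponential growth.

\subsection{Definitions, Notations, and Standing Assumptions}

\textbf{Standing Assumptions:} \emph{$G$ is a connected real Lie group with Lie algebra $\g$ and left-invariant Riemannian distance $d$. A control set $\U\subset G$ is nonempty, compact, and subanalytic.}

For $\s{u}=(u_i)_{i=0}^{n-1}\in\U^n$ and a target $y\in G$, write
\[
\Gamma(\s{u})=u_0\cdots u_{n-1},\qquad \cA(y)=\{\s{u}\in\U^n:\Gamma(\s{u})=y\},\qquad P(\s{u})=d(\Gamma(\s{u}),y).
\]
The target is \emph{reachable} if $\cA(y)\neq\emptyset$. Distance to $\cA(y)$ in the product metric is denoted by $d_{\cA(y)}$.

\begin{definition}
The \emph{penalty exponent} $\cL_n(\U)$ is the infimum of the numbers $\ell\ge1$ such that for every reachable $y$ there is $\kappa$ with
\begin{equation}\label{eq:bound}
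d_{\cA(y)}(\s{u})\le\kappa P(\s{u})^{1/\ell}\qquad(\s{u}\in\U^n).
\end{equation}
\end{definition}

The constant $\kappa$ may depend on both $n$ and $y$.

\subsubsection{Subanalytic Geometry}

\emph{Definable} means globally subanalytic; in particular, compact subanalytic subsets of $\R^r$ are definable. We use the following standard facts \cite{DM}. Definability is preserved by first-order formulas. The members of a definable family can be partitioned into $C^1$ submanifolds which form finitely many definable families. A definable $C^1$ function on such a submanifold has finitely many critical values. The members of a definable family of finite sets have bounded cardinality.

We also need two published theorems. As in \cite{KG}, $\partial_L$ and $N^L$ denote the limiting subdifferential and normal cone.

\begin{theorem}[{\cite[Proposition 5.2]{Miller}}]\label{thm:miller}
Let $f(t,a)$ be a definable real function of $t>0$ and $a\in\R^k$. There is a finite set $F\subset\R$ such that for each $a$, either $f(t,a)=0$ for all small $t$, or $f(t,a)\sim ct^q$ as $t\downarrow0$ for some $c\ne0$ and $q\in F$.
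\end{theorem}

\begin{theorem}[{\cite[Theorem 3.1]{BDL}}]\label{thm:kl}
Let $f:\R^k\to\R\cup\{\infty\}$ be subanalytic, with closed domain on which it is continuous. If $0\in\partial_Lf(a)$, there are $c>0$ and $q\in[0,1)$ such that $\dist(0,\partial_Lf(x))\ge c|f(x)-f(a)|^q$ for all $x$ in the domain near $a$ with $f(x)\ne f(a)$.
\end{theorem}

Each $\cL_n(\U)$ is finite. To see this, measure distances through an analytic embedding of $G$ and apply Theorem \ref{thm:miller} to $\sup\{d_{\cA(y)}(\s{u}):P(\s{u})\le t\}$, which tends to zero with $t$.

\section{A Uniform Exponent for Abelian Groups}\label{sec:abelian}

\begin{theorem}\label{thm:abelian}
If $G$ is abelian, then $\sup_n\cL_n(\U)<\infty$ for every control set $\U$.
\end{theorem}

The proof places all horizons in one definable family, using the following lemma.

\begin{lemma}\label{lem:few}
Let $(W_\tau)$ be a definable family of compact subsets of $\R^r$. There is an integer $K$ such that, for all $\tau$ and $n$, every sum of $n$ points of $W_\tau$ is also a sum of $n$ points of $W_\tau$ of which at most $K$ are distinct.
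\end{lemma}

\begin{proof}
Put $R=r(r+1)$. Let $\Phi:\R^r\to\R^R$ list the powers $1,\dots,r+1$ of each coordinate, and let $\pi$ be the linear projection with $\pi\circ\Phi=\mathrm{id}$. The sets $\Phi(W_\tau)\cap H$, with $H$ an affine subspace, form a definable family. Partition them definably into $C^1$ submanifolds, called strata. There is $\nu$, independent of $\tau$ and $H$, such that every linear functional has at most $\nu$ critical values on the strata of $\Phi(W_\tau)\cap H$.

Let $y$ be a sum of $n$ points of $W_\tau$. We claim, for $k=R,R-1,\dots,r$, that $y=\sum u_i$ for $n$ points $u_i\in W_\tau$ whose images $\Phi(u_i)$ lie in at most $\nu^{R-k}$ translates of one $k$-dimensional subspace $E$. This is trivial for $k=R$.

Suppose it holds for some $k>r$. Put $H_i=\Phi(u_i)+E$ and $Z_i=\Phi(W_\tau)\cap H_i$. The Minkowski sum $Z=\sum Z_i$ is a compact subset of a translate $H$ of $E$. The set $Z\cap\pi^{-1}(y)$ is nonempty and compact, while $H\cap\pi^{-1}(y)$ is an affine space of positive dimension. Hence some $z\in Z\cap\pi^{-1}(y)$ is not interior to $Z$ relative to $H$.

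Write $z=\sum z_i$ with $z_i=\Phi(u_i')\in Z_i$, so that $y=\sum u_i'$. The tangent spaces of the strata at the points $z_i$ lie in $E$. They do not span $E$, since otherwise summation would be a submersion into $H$ and $z$ would be interior. Thus some linear functional $\lambda$, nonzero on $E$, vanishes on all of them. For each translate $H_i$ there are then at most $\nu$ possible values of $\lambda(z_i)$. The claim follows for $k-1$, with the subspace $E\cap\ker\lambda$.

Finally, a proper affine subspace of $\R^{r+1}$ meets the curve $(t,\dots,t^{r+1})$ in at most $r+1$ points. Applying this to each coordinate shows that an $r$-dimensional affine subspace of $\R^R$ contains at most $(r+1)^r$ points of $\Phi(\R^r)$. So $K=\nu^{R-r}(r+1)^r$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abelian}]
First let $G=\R^r$. For $|p|=1$ and $\delta\ge0$, the sets
\[
W(p,\delta)=\{v\in\U:\dist(-p,N^L_\U(v))\le\delta\}
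\]
form a definable family. They are compact because $N^L_\U$ has closed graph. Let $K$ be given by Lemma \ref{lem:few}. For $t>0$, $y\in\R^r$ and $m\in\R^K$, let $\Delta(t,y,m)$ be the infimum of those $\delta\in[0,1]$ for which
\[
\sum_{j=1}^K m_jv_j=y+tp\quad\text{for some }|p|=1\text{ and }v_1,\dots,v_K\in W(p,\delta),
\]
with $\Delta=1$ if there are none. This function is definable. Let $F$ be its set of exponents from Theorem \ref{thm:miller}, and let $q$ be the largest element of $F\cup\{0\}$ that is less than $1$. It depends only on $\U$.

Fix $n$ and a reachable $y$. When $P(\s{u})>0$, put
\[
p=\frac{\Gamma(\s{u})-y}{P(\s{u})},\qquad \delta(\s{u})=\max_i\dist(-p,N^L_\U(u_i)).
\]
At such a point, the sum of $P$ and the indicator function of $\U^n$ has subdifferential $(p,\dots,p)+\prod_iN^L_\U(u_i)$. Theorem \ref{thm:kl} and compactness of $\cA(y)$ therefore give $\delta(\s{u})\ge c_0P(\s{u})^{q_0}$ for small $P(\s{u})>0$. Here $c_0>0$ and $q_0<1$ may depend on $n$ and $y$.

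Let $m$ be one of the finitely many vectors of nonnegative integers with sum $n$. Repeating $v_j$ exactly $m_j$ times shows that $\Delta(t,y,m)\ge\min\{1,c_0t^{q_0}\}$ for small $t$. The exponent of $\Delta(\cdot,y,m)$ is thus less than $1$, and hence at most $q$. Conversely, all $u_i$ belong to $W(p,\delta(\s{u}))$, so Lemma \ref{lem:few} gives $\Delta(P(\s{u}),y,m)\le\delta(\s{u})$ for one of these $m$. We obtain $c,t_0>0$ for which the following decrease condition holds:
\begin{equation}\label{eq:decrease}
\delta(\s{u})\ge cP(\s{u})^q\qquad(0<P(\s{u})<t_0).
\end{equation}

Given $\s{u}$ with $P(\s{u})<t_0$, put $\gamma=c(1-q)/2$ and let $\s{w}\in\U^n$ minimize
\[
P(\s{w})^{1-q}+\gamma\sum_i|w_i-u_i|.
\]
The minimum is at most $P(\s{u})^{1-q}$, so $P(\s{w})<t_0$. If $P(\s{w})>0$, the subdifferential sum rule gives $(1-q)P(\s{w})^{-q}\delta(\s{w})\le\gamma$, contradicting \eqref{eq:decrease}. Thus $\s{w}\in\cA(y)$ and $d_{\cA(y)}(\s{u})\le P(\s{u})^{1-q}/\gamma$. By compactness, \eqref{eq:bound} holds with $\ell=1/(1-q)$.

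In general, $G$ is the quotient of a Euclidean space by a discrete subgroup. Let $\widetilde\U$ be the preimage of $\U$, intersected with a closed ball whose interior maps onto $G$. Every $\bar{\s{u}}\in\cA(y)$ has a lift near which $\widetilde\U^n$ projects isometrically onto a neighborhood of $\bar{\s{u}}$ in $\U^n$. With the sum of this lift as target, the projection preserves $P$ locally and takes feasible controls to feasible controls. So \eqref{eq:bound} holds near $\bar{\s{u}}$ with the exponent found for $\widetilde\U$, and compactness completes the proof.
\end{proof}

\section{Arbitrarily Fast Growth for Nonabelian Groups}\label{sec:nonabelian}

A \emph{piece} is a compact subanalytic $C^1$ submanifold of $G$ with boundary. A \emph{word} of length $n$ is a Cartesian product of $n$ compact subsets of $G$, called its \emph{letters}.

\begin{definition}\label{def:flat}
An element $\bar{\s{u}}$ of a word is a \emph{$k$-flat control} if
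\begin{enumerate}
\item[(i)] it is isolated among the elements of the word with product $\Gamma(\bar{\s{u}})$;
\item[(ii)] the word contains a $C^1$ curve $\s{u}(t)$, $0\le t<t_0$, with $\s{u}(0)=\bar{\s{u}}$, $\s{u}'(0)\ne0$, and $d(\Gamma(\s{u}(t)),\Gamma(\bar{\s{u}}))=O(t^k)$.
\end{enumerate}
\end{definition}

Testing \eqref{eq:bound} along this curve shows that $\cL_n(\U)\ge k$ whenever $\U^n$ has a $k$-flat control.

\begin{theorem}\label{thm:nonabelian}
Let $G$ be nonabelian. There is $n_0$ such that, for every real sequence $(\omega_n)$, some control set $\U$ satisfies
\[
\cL_n(\U)\ge\omega_n\qquad(n\ge n_0).
\]
More precisely, $\U$ is a finite disjoint union of points and pieces, and for each $n\ge n_0$ the word $\U^n$ has a $k$-flat control with $k\ge\omega_n$.
\end{theorem}

The construction is contained in the next lemma. Its point is that the length of the $m$th word is fixed before its flatness is chosen.

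\begin{lemma}\label{lem:key}
Let $G$ be nonabelian. There is a finite set $\cK\subset G$ such that, for each neighborhood $V$ of $e$, there are pieces $I_1,I_2,I_3\subset V$ and integer-valued functions $n_m(k_1,\dots,k_{m-1})$, $m\ge1$, with the following property. For every strictly increasing sequence $(k_m)$ of positive even integers there is a piece $S\subset V$ such that, for every $m$, some word of length at most $n_m(k_1,\dots,k_{m-1})$ in the letters $I_1,I_2,I_3,S$ and $\{g\}$, $g\in\cK$, has a $k_m$-flat control.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:nonabelian}]
On a short one-parameter arc, choose distinct $h_1,\dots,h_5$ lying outside $\cK'=\cK\cup\{e,h_1^{-1},\dots,h_5^{-1}\}$. Take $V$ so small that the sets $Vh_j$ are disjoint and miss $\cK'$. We may assume that $n_m\ge m$ and that $\omega_n$ is nondecreasing.

We apply the lemma to two sequences $(k_m')$ and $(k_m'')$. Write
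\[
\nu_{2m-1}=2n_m(k_1',\dots,k_{m-1}'),\qquad \nu_{2m}=2n_m(k_1'',\dots,k_{m-1}'').
\]
Choosing the terms in the order $k_1',k_1'',k_2',\dots$, we can arrange that $k_m'\ge\omega_{\nu_{2m}}$ and $k_m''\ge\omega_{\nu_{2m+1}}$. Let $S',S''$ be the resulting pieces, and put
\[
\U=\cK'\cup I_1h_1\cup I_2h_2\cup I_3h_3\cup S'h_4\cup S''h_5.
\]
Each of these translated pieces, and each point of $\cK'$, is open in $\U$. In a word from the lemma, replace every piece by its translate followed by the appropriate $\{h_j^{-1}\}$, and append letters $\{e\}$. Flatness is preserved. Thus $\U^n$ has a $k$-flat control with $k\ge\omega_{\nu_{j+1}}$ whenever $n\ge\nu_j$.

Given $n\ge n_0:=\nu_1$, take the largest $j$ with $\nu_j\le n$. Then $\nu_{j+1}>n$, so $k\ge\omega_n$.
\end{proof}

We prove Lemma \ref{lem:key} separately for $\dim G\ge3$ and $\dim G=2$.

\subsection{Groups of Dimension at Least Three}

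We use products of many conjugates of one cubic arc. The piece $S$ will be a hypersurface, which these products touch at a different scale for each $m$.

Since $\g$ is not abelian, there are $X,Y\in\g$ with $Z:=[X,Y]\notin\R Y$; if necessary, interchange two noncommuting elements. Write $\g=\R W\oplus\R Y\oplus\R Z\oplus\mathfrak v$ with $W\ne0$. Near $e$ we use the analytic coordinates $(w,b,c,v)$ given by
\[
g=\exp(-wW)\exp(bY+cZ+v),\qquad v\in\mathfrak v.
\]
Let $\cK=\{\exp(\pm X),\exp(\pm\sqrt2X)\}$. Products of these elements give $\exp(sX)$ for every $s$ in the dense set $\Z+\sqrt2\,\Z$. Let $I_1=I_2=I_3\subset V$ be the arc
\[
\gamma(t)=\exp\bigl(tY+\tfrac13t^3Z\bigr),\qquad |t|\le t_0,
\]
where $t_0>0$ is small.

\subsubsection{The Endpoint of a Long Word}

For a large integer $N$, put $\ve=N^{-1/2}$ and $h=\ve^8$. Brackets $\av{\cdot}$ denote the average over $j=1,\dots,N$, and $\C^N$ carries the maximum norm $\|\cdot\|$. Given $a_1,\dots,a_N\in[0,3]$, set
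\[
\Pi(x)=\prod_{j=1}^N\exp(-h^2a_jX)\,\gamma(hx_j)\exp(h^2a_jX).
\]
Write the coordinates of $\exp(-\ve W)\Pi(x)$ as
\begin{equation}\label{eq:coords}
\bigl(\eta(x),\ \eta(x)^6B(x),\ \eta(x)^{22}C(x),\ v(x)\bigr).
\end{equation}

\begin{lemma}\label{lem:expand}
For large $N$ these functions extend holomorphically to $\|x\|<4$. Uniformly in $x$ and $(a_j)$, they satisfy $\eta=\ve+O(\ve^{26})$, $v=O(\ve^{26})$, and
\[
B=\av{x_j}+O(\ve^4),\qquad C=\av{\tfrac13x_j^3-a_jx_j}+O(\ve^4).
\]
\end{lemma}

\begin{proof}
The logarithm of the $j$th factor is $hx_jY+h^3(\frac13x_j^3-a_jx_j)Z+O(h^5)$. By the mean value inequality, a holomorphic map which is $O(|\zeta|^2)$ and vanishes on a subspace $E$ is $O(|\zeta|\dist(\zeta,E))$. This applies to $\log(\exp\xi\exp\xi')-\xi-\xi'$, complexified near zero, with $E=\C Y\times\C Y$.

Inductively, the logarithms of the partial products have size $O(Nh)$ and lie within $O(Nh^3)$ of $\C Y$. Indeed, under these bounds each multiplication makes an error $O(N^2h^4)$, and the total $O(N^3h^4)$ is $o(Nh^3)$. Hence
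\[
\log\Pi(x)=\ve^6\av{x_j}Y+\ve^{22}\av{\tfrac13x_j^3-a_jx_j}Z+O(\ve^{26}).
\]
The nonlinear part of the change from logarithmic coordinates to $(w,b,c,v)$ vanishes on $\C Y$, so it contributes $O(\ve^{28})$. Left multiplication by $\exp(-\ve W)$ adds $\ve$ to $w$. The estimates follow.
\end{proof}

\subsubsection{The Hypersurface}

The function $p\mapsto\int_1^2\sqrt{a+p}\,da$ has positive derivative at $0$. Let $\theta_*$ be its value there and $p(\theta)$ its local inverse. Fix a closed complex disc $D$ centered at $\theta_*$, on a neighborhood of which $p$ is univalent and $|p|\le\frac12$. Let $\cB$ be the real Banach algebra of functions continuous on $D$, holomorphic inside, and real on the real axis, with the maximum norm. Put
\[
\sigma_0(\theta)=\theta p(\theta)-\tfrac23\int_1^2(a+p(\theta))^{3/2}\,da.
\]

Fix a semialgebraic $C^1$ function $\chi:\R\to[0,1]$, supported in the interior of $D$ and equal to $1$ near $\theta_*$. Suppose $\sigma(\theta,\eta)$ is holomorphic on $\operatorname{int}D\times\{|\eta|<1\}$, real for real arguments, and satisfies $|\sigma-\sigma_0|\le1$. Define
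\[
f(b,w)=w^{22}\chi(b/w^6)\,\sigma(b/w^6,w)
\]
when $w>0$ and $\chi(b/w^6)\ne0$, and put $f=0$ otherwise. On any ball of radius less than $1$ about the origin, $f$ is definable. It is also $C^1$, since $f=O(w^{22})$ and $\nabla f=O(w^{16})$.

Let $S_\sigma$ consist of the inverses of the points of the graph
\begin{equation}\label{eq:graph}
c=f(b,w),\qquad w^2+b^2+|v|^2\le\rho^2.
\end{equation}
We fix $\rho>0$, independently of $\sigma$, so small that $S_\sigma$ is a piece contained in $V$.

\subsubsection{A Curve of Contacts}

The next lemma gives a small correction of a prescribed $\sigma$ after which one of our words touches the graph along a whole curve.

\begin{lemma}\label{lem:contact}
Let $\hat\sigma(\theta,\eta)$ be a polynomial in $\eta$ with coefficients in $\cB$ and constant term $\sigma_0$. Let $Q$ be a real polynomial with $Q(0)=1$, and let $\tau>0$. For all large $N$ there are
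\begin{enumerate}
\item[(i)] numbers $a_j\in[0,3]$ with $h^2a_j\in\Z+\sqrt2\,\Z$;
\item[(ii)] a function $\delta\in\cB$ with $\|\delta\|<\tau$;
\item[(iii)] a real analytic curve $x(\theta)$, for $\theta$ near $\theta_*$, with $\|x(\theta)\|<2$ and $B(x(\theta))=\theta$,
\end{enumerate}
such that, for some $c_0>0$ and all real $x$ near $x(\theta_*)$,
\begin{equation}\label{eq:contact}
\frac{C(x)-\hat\sigma(B(x),\eta(x))}{\eta(x)Q(\eta(x))}-\delta(B(x))\ge c_0\|x-x(B(x))\|^2.
\end{equation}
The left side vanishes on the curve $x(\theta)$.
\end{lemma}

\begin{proof}
We first show that the functions
\[
(\cT\varphi)(\theta)=\int_1^2\varphi(a)\sqrt{a+p(\theta)}\,da,
\]
with $\varphi$ smooth and real, are dense in $\cB$. Their closure contains $\sqrt{a+p}$ for $1<a<2$, and therefore all derivatives of this function in $a$. It thus contains the product of $\sqrt{3/2+p}$ with any real polynomial in $\zeta=(3/2+p)^{-1}$. The function $\zeta$ maps $D$ univalently onto a closed Jordan domain symmetric about the real axis. Density follows from Mergelyan's theorem, since $\sqrt{3/2+p}$ is invertible in $\cB$.

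Let $\Psi$ be the coefficient of $\eta$ in $\hat\sigma$, and fix $\varphi$ with $\|\Psi+\cT\varphi\|<\tau/2$. Put $\alpha_j=1+j/N$ and choose $a_j$ as in (i) with
\[
|a_j-\alpha_j-\ve\varphi(\alpha_j)|\le\ve^2.
\]
The implied constants below may depend on $\hat\sigma,Q,\varphi$, but not on $N$ or $\theta\in D$. By Lemma \ref{lem:expand},
\[
H(x,\theta):=\ve Q(\ve)\,\frac{C(x)-\hat\sigma(\theta,\eta(x))}{\eta(x)Q(\eta(x))}
=\av{\tfrac13x_j^3-a_jx_j}-\hat\sigma(\theta,\ve)+O(\ve^4).
\]

We seek a critical point of $H(\cdot,\theta)$ subject to $B=\theta$, with multiplier $\mu$. By Cauchy's estimate, the equations $N\partial_{x_j}(H-\mu B)=0$ and $B=\theta$ take the form
\begin{equation}\label{eq:lagrange}
x_j^2-a_j-\mu+r_j=0\quad(1\le j\le N),\qquad\av{x_j}-\theta+r_0=0,
\end{equation}
where $r=(r_0,\dots,r_N)$ is holomorphic in $(x,\mu)$ and $\|r\|=O(\ve^2)$ for $\|x\|\le3$, $|\mu|\le2$. Cauchy's estimate on complex lines shows that the derivative of $r$ in $(x,\mu)$ has operator norm $O(\ve^2)$ for $\|x\|\le2$, $|\mu|\le1$.

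The point $x_j^0=\sqrt{\alpha_j+p(\theta)}$, $\mu^0=p(\theta)$ solves \eqref{eq:lagrange} up to an error $O(\ve)$. With $r$ omitted, the linearization there is
\[
(\xi,\lambda)\mapsto\bigl((2x_j^0\xi_j-\lambda)_j,\ \av{\xi_j}\bigr).
\]
Its inverse is bounded in the maximum norm uniformly in $N$ and $\theta$. To see this, eliminate $\xi_j$ and note that the numbers $1/x_j^0$ are bounded, with real parts bounded below by a positive constant. Newton's iteration with this fixed linearization is therefore a contraction on a ball of radius independent of $N$ and $\theta$. For large $N$ it gives a solution $(x(\theta),\mu(\theta))$ within $O(\ve)$ of $(x^0,\mu^0)$. The iterates converge uniformly on $D$, so the components of the solution belong to $\cB$. This gives (iii).

Since $x_j^0$ is a critical point of $\frac13x^3-(\alpha_j+p)x$, at $x=x(\theta)$ we have
\begin{align*}
\av{\tfrac13x_j^3-a_jx_j}
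&=p\av{x_j}+\av{\tfrac13x_j^3-(\alpha_j+p)x_j}-\av{(a_j-\alpha_j)x_j}\\
&=p\theta-\tfrac23\av{(\alpha_j+p)^{3/2}}-\ve\av{\varphi(\alpha_j)\sqrt{\alpha_j+p}}+O(\ve^2)\\
&=\sigma_0-\ve\cT\varphi+O(\ve^2).
\end{align*}
In the last step, the Riemann sums have error $O(1/N)=O(\ve^2)$. Consequently
\[
\delta(\theta):=\frac{H(x(\theta),\theta)}{\ve Q(\ve)}=-(\Psi+\cT\varphi)(\theta)+O(\ve),
\]
which gives (ii).

At $\theta=\theta_*$ and $x=x(\theta_*)$, the Hessian of $N(H-\mu B)$ in $x$ is $\operatorname{diag}(2x_j)$ plus a real symmetric matrix. The latter has operator norm $O(\ve^2)$ in the maximum norm, so its eigenvalues are $O(\ve^2)$. As $x_j\ge1-O(\ve)$, the Hessian is positive definite for large $N$.

Fix such an $N$. For real $\theta$ near $\theta_*$, the functions $H(\cdot,\theta)-\mu(\theta)B$ are uniformly strongly convex near $x(\theta_*)$ and are minimized at $x(\theta)$. Compare their values at $x$ and $x(\theta)$ when $\theta=B(x)$. The multiplier terms cancel, and we obtain \eqref{eq:contact}. The last assertion is the definition of $\delta$.
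\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key} for $\dim G\ge3$]
Starting from $\sigma_0$, we construct polynomials $\sigma_m$ in $\eta$ with coefficients in $\cB$, and numbers $\eta_m\in(0,1)$. At stage $m$, apply Lemma \ref{lem:contact} with
\[
\hat\sigma=\sigma_{m-1},\qquad Q=Q_m:=\prod_{i<m}\Bigl(1-\frac{\eta}{\eta_i}\Bigr)^{k_i+1},\qquad\tau=\frac{2^{-m}}{\max_{|\eta|\le1}|Q_m|}.
\]
Write $x^*=x(\theta_*)$ and $\eta_m=\eta(x^*)$. Take $N$ so large that $2h<t_0$, that $Q_m(\eta_m)>0$, and that the point \eqref{eq:coords} at $x^*$ lies over the interior of the ball in \eqref{eq:graph}.

Spell out the factors $\exp(\pm h^2a_jX)$ of $\Pi$ with elements of $\cK$, and append one letter $S$. This is the $m$th word. Its length depends only on $k_1,\dots,k_{m-1}$. Now, given $k_m$, choose $\beta>0$ so small that
\[
\psi_m(\theta)=\delta(\theta)-\beta(\theta-\theta_*)^{k_m}
\]
has norm less than $\tau$, and put $\sigma_m=\sigma_{m-1}+\eta Q_m(\eta)\psi_m(\theta)$.

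The functions $\sigma_m$ converge uniformly on $D\times\{|\eta|\le1\}$ to a function $\sigma$ with $|\sigma-\sigma_0|\le1$. Take $S=S_\sigma$. For the $m$th word, use the target $y=\exp(\ve W)$. The equation $\Pi(x)s=y$ determines $s$ through $s^{-1}=\exp(-\ve W)\Pi(x)$. By \eqref{eq:coords} and \eqref{eq:graph}, for $x$ near $x^*$ this $s$ belongs to $S$ if and only if
\[
F(x):=\frac{C(x)-\sigma(B(x),\eta(x))}{\eta(x)Q_m(\eta(x))}=0.
\]

The holomorphic function $\sigma-\sigma_m$ is divisible by $(\eta-\eta_m)^{k_m+1}$, so it contributes $O(\|x-x^*\|^{k_m+1})$ to $F$. Thus \eqref{eq:contact} gives
\[
F(x)\ge c_0\|x-x(B(x))\|^2+\beta(B(x)-\theta_*)^{k_m}-O(\|x-x^*\|^{k_m+1}).
\]
Moreover, $\|x-x^*\|\le\|x-x(B(x))\|+O(|B(x)-\theta_*|)$. As $k_m\ge2$ is even, it follows that $F(x)\ge c_1\|x-x^*\|^{k_m}$ near $x^*$, with $c_1>0$. Since $F(x^*)=0$, condition (i) of Definition \ref{def:flat} holds.

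Along $x(\theta_*+t)$ we have $F=O(t^{k_m})$, and this curve has nonzero velocity because $B(x(\theta))=\theta$. Let $s(t)^{-1}$ be the point of \eqref{eq:graph} with the same coordinates $w,b,v$ as \eqref{eq:coords}. The two $c$-coordinates differ by $O(t^{k_m})$, so the endpoint error is $O(t^{k_m})$. This is condition (ii).
\end{proof}

\subsection{The Affine Group}

The only connected nonabelian Lie group of dimension two is the group of maps $x\mapsto ax+b$, $a>0$, under composition. It has no spare direction $W$ in which to record a scale, and we use its dilations instead. Put
\[
M_\mu(t)=\frac{t}{1-\mu t},\qquad M=M_1,\qquad T_\pm(t)=\frac{t}{1-t\pm t^2}.
\]
We begin with a cancellation of Prouhet--Thue--Morse type.

\begin{lemma}\label{lem:cancel}
For every $k\ge1$ and either sign, some composition $\Theta$ of $M,T_+,T_-$ satisfies
\[
1/\Theta(t)=1/t-\nu+ct^k+O(t^{k+1}),
\]
where $\nu$ is a positive integer and $c$ is a nonzero integer of that sign.
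\end{lemma}

\begin{proof}
In the coordinate $z=1/t$ the three maps are $z-1$ and $z-1\pm z^{-1}$. This settles $k=1$ and shows that all compositions have integer coefficients. Suppose that
\[
\Theta_\pm:z\mapsto z-\nu_\pm\pm c_\pm z^{-k}+e_\pm z^{-k-1}+O(z^{-k-2}),\qquad c_\pm>0.
\]
The coefficients of $z^{-k}$ add under composition, so after passing to iterates we may assume $c_+=c_-=c$. Then $\Theta_\pm\circ M^L\circ\Theta_\mp$ is
\[
z\mapsto z-(\nu_++\nu_-+L)+\bigl(e_++e_-\pm ck(\nu_\mp+L)\bigr)z^{-k-1}+O(z^{-k-2}).
\]
For large $L$ this gives both signs at order $k+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key} for $\dim G=2$]
If $T$ is real analytic near $0$ and $T'(0)>0$, its tangent lines
\[
T^{[t]}(x)=T(t)+T'(t)(x-t)
\]
belong to $G$ for small $t$. If $T(t)=t+t^2+O(t^3)$, they form an analytic arc through $e$. Let $I_1,I_2,I_3\subset V$ be these arcs for $T=M,T_+,T_-$ and $|t|\le t_0$. Let $\cK$ consist of the dilations by $2$ and $\frac12$.

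Call a map \emph{admissible} if it is a composition of $M,T_\pm$ and these dilations. The identities $M_\mu(t)=M(\mu t)/\mu$ and $M_\mu\circ M_{\mu'}=M_{\mu+\mu'}$ show that $M_\mu$ is admissible for every dyadic rational $\mu>0$.

We construct maps $R_m=H_m\circ M_{\mu_m}$, with $H_m$ admissible and $\mu_m\in(0,1]$ dyadic, which are holomorphic near $\{|t|\le\frac14\}$ and equal to $t+t^2+O(t^3)$. Start with $R_1=M$. Given $R_m$ and $k=k_m$, take $\Theta$ from Lemma \ref{lem:cancel} with $c>0$. For a small power $\lambda$ of $\frac12$, put $\Theta_\lambda(t)=\Theta(\lambda t)/\lambda$ and
\[
E_\lambda=M_{-\mu_m}\circ\Theta_\lambda\circ M_{\mu_m-\nu\lambda}.
\]
Then $E_\lambda(t)=t-c\lambda^{k+1}t^{k+2}+O(t^{k+3})$, and $E_\lambda$ tends to the identity uniformly on $\{|t|\le\frac13\}$ as $\lambda\to0$. For small $\lambda$, the map
\[
R_{m+1}=R_m\circ E_\lambda=H_m\circ\Theta_\lambda\circ M_{\mu_m-\nu\lambda}
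\]
therefore has the required form and is within $2^{-m}$ of $R_m$ on $\{|t|\le\frac14\}$. The limit $R=\lim R_m$ is analytic near $0$. Since $(k_m)$ is strictly increasing,
\begin{equation}\label{eq:tangent}
R_m(t)-R(t)=c_mt^{k_m+2}+O(t^{k_m+3}),\qquad c_m>0.
\end{equation}
Let $S=\{(R^{[t]})^{-1}:0\le t\le t_*\}$, with $t_*>0$ so small that $S$ is a piece in $V$.

Write $R_m=T_1\circ\dots\circ T_N$ in terms of $M,T_\pm$ and the two dilations. The number $N$ depends only on $k_1,\dots,k_{m-1}$. The $m$th word consists of the controls
\[
\bigl((R^{[t]})^{-1},T_1^{[t_1]},\dots,T_N^{[t_N]}\bigr),
\]
where $T_j^{[t_j]}=T_j$ for a dilation. When all parameters vanish, the product is $e$.

Suppose a nearby control also has product $e$. Near $0$, the nonlinear $T_j$ are increasing and strictly convex, so they lie above their tangent lines. Evaluation at $t$ gives
\[
R(t)=R^{[t]}(t)=T_1^{[t_1]}\circ\dots\circ T_N^{[t_N]}(t)\le R_m(t).
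\]
We need the opposite strict inequality for $t>0$ in order to conclude that $t=0$. Accordingly, \emph{we carry out the construction above with the other sign, $c<0$,} which Lemma \ref{lem:cancel} also provides. The sign was used only in \eqref{eq:tangent}, where now $c_m<0$. Then $R_m(t)<R(t)$ for small $t>0$, which forces $t=0$. Equality must now hold at every factor, and strict convexity gives $t_j=0$ for each nonlinear $T_j$. This is condition (i) of Definition \ref{def:flat}.

For condition (ii), take $t_j=T_{j+1}\circ\dots\circ T_N(t)$. By the chain rule the product is $(R^{[t]})^{-1}\circ R_m^{[t]}$, which is within $O(t^{k_m+1})$ of $e$ by \eqref{eq:tangent}.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Exact Penalization and Sensitivity}

For a cost $J:\U^n\to\R$, let $v(y)=\inf\{J(\s{u}):\s{u}\in\cA(y)\}$.

\begin{corollary}\label{cor:penalty}
\begin{enumerate}
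\item[(i)] Let $G$ be abelian and $\U$ a control set. There is $\alpha>0$ such that for every $n$, every Lipschitz $J$ and every reachable $y$, some $\kappa$ has the following properties. Each minimizer of $J$ on $\cA(y)$ minimizes $J+\kappa P^\alpha$ on $\U^n$, and $v(y')\ge v(y)-\kappa d(y,y')^\alpha$ for all $y'$.
\item[(ii)] Let $G$ be nonabelian and let $(\alpha_n)$ be any positive sequence. There is a control set $\U$ such that for each $n\ge n_0$ one can find a target $y$ and a smooth cost $J=\sum_iL_i(u_i)$ with the following properties. The cost has a unique minimizer on $\cA(y)$. For $\alpha\ge\alpha_n$, this control is not a local minimizer of $J+\kappa P^\alpha$ on $\U^n$ for any $\kappa$, and
\[
\liminf_{y'\to y}\frac{v(y')-v(y)}{d(y,y')^\alpha}=-\infty.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $1/\alpha>\sup_n\cL_n(\U)$. If $K_J$ is a Lipschitz constant for $J$, then
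\[
J(\s{u})\ge v(y)-K_Jd_{\cA(y)}(\s{u})\ge v(y)-\kappa P(\s{u})^\alpha
\]
for a suitable $\kappa$. Both assertions follow.

For (ii), Theorem \ref{thm:nonabelian} gives a $k$-flat control $\bar{\s{u}}$ with $k\alpha_n>1$, and a curve $\s{u}(t)$. Put $y=\Gamma(\bar{\s{u}})$. Choose an index $i$ and a smooth $L$ with $dL(\bar u_i)u_i'(0)<0$. Choose smooth $\rho_j\ge0$ vanishing only at $\bar u_j$. Since $\cA(y)\setminus\{\bar{\s{u}}\}$ is compact, for large $A$ the cost
\[
J(\s{u})=L(u_i)+A\sum_j\rho_j(u_j)
\]
has $\bar{\s{u}}$ as its unique minimizer on $\cA(y)$. For small $t>0$ we have $J(\s{u}(t))\le v(y)-ct$ with $c>0$, whereas $0<P(\s{u}(t))^\alpha=o(t)$. Both assertions follow, with $y'=\Gamma(\s{u}(t))$ in the second.
\end{proof}

Near each of its points, the control set of Theorem \ref{thm:nonabelian} is convex in a suitable $C^1$ chart. It is therefore Clarke regular in the sense of \cite[Definition 4.10]{KG}. The endpoint constraint, described by its distance function, is regular in the sense of \cite[Definition 4.7]{KG}. Thus strict normality is the only hypothesis of \cite[Corollary 4.13]{KG} that fails at our flat controls.

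\subsection{Polynomial Control Sets}

The Engel group consists of the maps $(x,z)\mapsto(x+a,z+q(x))$ of $\R^2$, with $q$ a polynomial of degree at most two, under composition. Let $\U$ be the union of the two arcs
\[
\tau_s(x,z)=(x+s,z),\qquad\gamma_t(x,z)=\bigl(x-t+t^2,\ z+(x-t)^2\bigr),\qquad|s|,|t|\le1.
\]
These arcs encode the classical repeated-squaring example (see \cite{Kollar}) in the endpoint constraint alone.

\begin{theorem}
For this control set there is $C$ such that $2^{n-1}\le\cL_n(\U)\le C^n$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Consider the products $\gamma_{t_{n-1}}\circ\dots\circ\gamma_{t_1}\circ\tau_s$ with target $y=\gamma_0^{n-1}$. Such a product sends $(0,0)$ to $(x_n,\sum_j(x_j-t_j)^2)$, where $x_1=s$ and $x_{j+1}=x_j-t_j+t_j^2$. If it equals $y$, then $t_j=x_j=s^{2^{j-1}}$ and $x_n=0$, so all parameters vanish. On the other hand, for arbitrary small $s$ and $t_j=s^{2^{j-1}}$, the product is
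\[
(x,z)\mapsto\bigl(x+s^{2^{n-1}},\ z+(n-1)x^2\bigr).
\]
Since the two arcs are disjoint, $\U^n$ has a $2^{n-1}$-flat control.

For the upper bound we use the following result of \cite{KS}. A real polynomial map $F$ of degree at most $b\ge2$ in $N$ variables, with nonempty zero set, satisfies $|F(x)|\ge c\dist(x,F^{-1}(0))^{b(6b-3)^{N-1}}$ on each compact set, for some $c>0$. Fix a product of $n$ arcs that meets $\cA(y)$. Take the parameters and the states as variables, and turn the parameter bounds into equations with squared slack variables. Feasibility becomes a polynomial system of bounded degree in $O(n)$ variables, which gives \eqref{eq:bound} with $\ell\le C^n$. On the remaining products of arcs, $P$ is bounded away from zero.
\end{proof}

\subsection{Discussion}

The last argument bounds $\cL_n(\U)$ exponentially for any compact semialgebraic control set in a closed matrix group. In that setting, transcendental pieces are therefore necessary for Theorem \ref{thm:nonabelian}. The restriction to endpoint constraints is necessary for Theorem \ref{thm:abelian}. On $G=\R$ with $\U=[-1,1]$, the mixed constraints $g_i+u_i=g_i^2$ for $1\le i\le n-1$, together with $g_n=0$, already force the exponent $2^{n-1}$.

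Our lower bounds use disconnected control sets, so they describe systems that switch among finitely many modes. We do not know whether arbitrarily fast growth occurs on $SO(3)$ when $\U$ is the exponential of a compact convex subanalytic set. Nor do we know whether semialgebraic control sets on $SO(3)$ can have unbounded exponents.

\begin{thebibliography}{99}

\bibitem{Asaoka}
M.~Asaoka. Abundance of fast growth of the number of periodic points in 2-dimensional area-preserving dynamics. \emph{Comm. Math. Phys.}, 356, 2017.

\bibitem{BM}
S.~Basu and A.~Mohammad-Nezhad. Improved effective \L ojasiewicz inequality and applications. arXiv:2211.10034.

\bibitem{Binyamini}
G.~Binyamini. Finiteness properties of formal Lie group actions. arXiv:1405.5567.

\bibitem{BDL}
J.~Bolte, A.~Daniilidis, and A.~Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.

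\bibitem{DM}
L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{Gignac}
W.~Gignac. On the growth of local intersection multiplicities in holomorphic dynamics: a conjecture of Arnold. arXiv:1212.5272.

\bibitem{GRW}
P.~G\"orlach, C.~Riener, and T.~Wei\ss er. Deciding positivity of multisymmetric polynomials. arXiv:1409.2707.

\bibitem{KG}
R.~Kipka and R.~Gupta. The discrete-time geometric maximum principle. \emph{SIAM J. Control Optim.}, 57, 2019. Numbering refers to the arXiv preprint of July 2017.

\bibitem{Kollar}
J.~Koll\'ar. An effective \L ojasiewicz inequality for real polynomials. arXiv:math/9904161.

\bibitem{KS}
K.~Kurdyka and S.~Spodzieja. Separation of real algebraic sets and the \L ojasiewicz exponent. \emph{Proc. Amer. Math. Soc.}, 142:3089--3102, 2014.

\bibitem{LiPong}
G.~Li and T.~K. Pong. Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.}, 18:1199--1232, 2018.

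\bibitem{LP}
Z.-Q. Luo and J.-S. Pang. Error bounds for analytic systems and their applications. \emph{Math. Program.}, 67:1--28, 1994.

\bibitem{Miller}
C.~Miller. Expansions of the real field with power functions. \emph{Ann. Pure Appl. Logic}, 68:79--94, 1994.

\bibitem{SY}
A.~L. Seigal and S.~Yakovenko. Local dynamics of intersections: V.~I.~Arnold's theorem revisited. arXiv:1303.0472.

\bibitem{Timofte}
V.~Timofte. On the positivity of symmetric polynomial functions. Part I: General results. \emph{J. Math. Anal. Appl.}, 284:174--190, 2003.

\bibitem{Warga}
J.~Warga. A necessary and sufficient condition for a constrained minimum. \emph{SIAM J. Optim.}, 2:665--667, 1992.

\end{thebibliography}

\end{document}
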